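# Polynomial-time mixing for Bayesian additive regression trees with a nearly minimax optimal posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Additive Regression Trees (BART) is a widely used regression method whose posterior is known to concentrate at nearly minimax rates. The posterior is computed by a Markov chain that changes one tree at a time, however, and much of the theory for such chains consists of lower bounds. We prove that statistical optimality and polynomial-time mixing can hold together. We consider BART with trees of bounded depth and a Poisson number of trees, sampled by Bayesian backfitting with births and deaths of single-leaf trees. If the prior mean number of trees exceeds the sample size $n$ times the leaf variance by a polylogarithmic factor, the sampler mixes in polynomial time for every response vector of polynomial norm. No signal-strength condition, warm start or tempering is needed. In the same regime, the posterior is nearly minimax optimal for Hölder functional ANOVA models and for functions of bounded Hardy–Krause variation. For the latter class, about $n^{1/3}$ trees give squared error $n^{-2/3}$ up to logarithms, a rate that linear smoothers cannot attain.

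## 1 Introduction

BART (Chipman et al., 2010) models a regression function as a sum of random decision trees. Its statistical theory is well developed. Nearly minimax posterior concentration has been proved for Hölder functions (Ročková and Saha, 2019; Ročková and van der Pas, 2020), for soft trees (Linero and Yang, 2018), for anisotropic functions (Jeong and Ročková, 2023) and for functional ANOVA models (Park et al., 2025).

These results describe the exact posterior, whereas a user sees only the output of a Markov chain. Ronen et al. (2022) proved an exponential lower bound on the mixing time of a single-tree sampler. Kim and Ročková (2023) studied a single dyadic tree in one dimension. They obtained polynomial upper bounds under conditions on the signal, and a superpolynomial lower bound for grow and prune moves. For covariates with finitely many values, Tan et al. (2024) showed that hitting times of the BART sampler grow with the sample size, and that adding trees dampens this growth. This leaves a basic question open. *Can a local-move sampler for a sum of trees mix in polynomial time in a nonparametric regime where the posterior is minimax optimal and the ensemble is essentially no larger than that rate requires?*

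The aim of this paper is to answer this question affirmatively. We keep the Gaussian leaves and the backfitting updates of BART, bound the depth of the trees, and put a Poisson prior on their number. We prove a polynomial mixing bound that holds uniformly in the responses, and we show that its hypotheses allow the statistically optimal hyperparameters.

The technical difficulty is that the trees interact strongly through the likelihood. We first show that the interaction is harmless if the noise covariance is large in every direction that a single tree can fit. The actual noise does not have this property. We then show that the ensemble supplies the missing covariance itself: a small part of the variance of its leaves can be exchanged for an independent Gaussian process with almost no change in the marginal likelihood. This exchange is used only in the proof.

The rest of the paper is arranged as follows. Section 2 gives notation and function classes. Sections 3 and 4 specify the prior and the sampler. Section 5 states the results and compares them with earlier work. All proofs are in the Supplementary Material.

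## 2 Preliminaries

We observe covariates $x_1,\dots,x_n\in(0,1]^p$ and responses $y\in\mathbb R^n$, and use the Gaussian regression likelihood
$$\mathcal L(f)=\exp\Big(-\tfrac12\sum_{i=1}^n(y_i-f(x_i))^2\Big).$$
The dimension $p$ and the maximal depth $D\ge1$ are fixed, and $L=2^D$.

### 2.1 Notation

We identify a function with its vector of values at the design points. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|f\|_n^2=|f|^2/n$. The standard normal law on $\mathbb R^L$ is $\mathcal N$, and $\varphi(\cdot;\Sigma)$ is the $N(0,\Sigma)$ density. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. Throughout, $n$ is sufficiently large.

### 2.2 Function classes

Fix $V>0$. The class $\mathcal V$ consists of the functions
$$f(x)=\beta_0+\sum_{S\subseteq[p],\,1\le|S|\le D}\int_{[0,1]^S}\prod_{j\in S}\mathbb I(x_j\ge u_j)\,\nu_S(du),\qquad |\beta_0|+\sum_S\|\nu_S\|_{\rm TV}\le V,$$
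where the $\nu_S$ are signed measures. These functions have bounded Hardy–Krause variation and interactions of order at most $D$. Ki and Guntuboyina (2026) identify this as the class underlying ensembles of depth-$D$ trees. They show that its minimax squared risk is $n^{-2/3}$ up to logarithms.

For fixed $\alpha\in(0,1]$ and $1\le s\le\min(D,p)$, the class $\mathcal H^{\alpha,s}$ consists of the functions $f(x)=\sum_{|S|\le s}f_S(x_S)$, where each $f_S$ is bounded by $V$ and is $\alpha$-Hölder with constant $V$. Under the uniform design, its minimax squared risk is at least of order $n^{-2\alpha/(2\alpha+s)}$ (Stone, 1982).

## 3 BART with a Poisson number of trees

### 3.1 Trees

Let $N$ be the power of two in $[n,2n)$, and let $\mathcal G=\{0,1/N,\dots,(N-1)/N\}$. Let $\mathcal T$ be the set of binary tree structures of depth at most $D$ with splitting rules $x_j>u$, $u\in\mathcal G$. Empty leaves are allowed. The single-leaf tree is denoted by $\circ$.

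For $T\in\mathcal T$, let $Z_T\in\{0,1\}^{n\times L}$ be the matrix of leaf indicators, padded with zero columns. An *ensemble* $\mathbf e$ is a finite multiset of pairs $(T,\mu)\in\mathcal T\times\mathbb R^L$. It represents the sum of trees
$$f_{\mathbf e}=\tau\sum_{(T,\mu)\in\mathbf e}Z_T\mu .$$
We write $\omega_T$ for the number of its trees with structure $T$, and $|\omega|=\sum_T\omega_T$.

### 3.2 Prior distribution

**Number of trees.** The number of trees is Poisson with mean $m$. Given this number, the trees are independent.

**Structures.** A node at depth $d<D$ splits with a fixed probability $p_d\in(0,1)$, for example $0.95(1+d)^{-2}$. The variable is uniform on $[p]$ and the split value is uniform on $\mathcal G$. We call this law $\pi_0$ and put $\lambda_T=m\pi_0(T)$.

**Leaves.** We take $\mu\sim\mathcal N$, so leaf values are independent $N(0,\tau^2)$ variables.

The posterior law of $\mathbf e$ is denoted by $\Pi$.

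## 4 Posterior sampling

The sampler is a continuous-time chain with three kinds of moves.

1. **Birth.** At rate $\lambda_\circ$, propose adding $(\circ,\mu)$ with $\mu\sim\mathcal N$. Accept with probability $\min\{1,\mathcal L(f_{\rm new})/\mathcal L(f_{\rm old})\}$.
2. **Death.** At rate $1$ for each single-leaf tree, propose deleting it. Use the same acceptance rule.
3. **Backfitting.** At rate $m+|\omega|$ for each tree, apply the usual BART update. That is, hold the other trees and their leaves fixed, make a Metropolis–Hastings move on the structure with its own leaves integrated out, and redraw its leaves from their full conditional.

The structure proposal $q$ includes GROW and PRUNE. It may also include CHANGE, SWAP or other moves. The rates give roughly one backfitting sweep per birth or death opportunity. Each kind of move is reversible with respect to $\Pi$.

## 5 Mixing time and posterior concentration rate

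### 5.1 Mixing time

Put $A=4L+4D+18$. We assume the following for a fixed constant $B$.

- **(C.1)** Every product of dyadic intervals $(i2^{-l},(i+1)2^{-l}]$ with $2^l\le N$ contains at most $B(nv+\log n)$ design points, where $v$ is its volume.
- **(C.2)** The proposal $q$ gives probability at least $n^{-B}$ to each possible GROW and PRUNE move.
- **(C.3)** $1\le m\le n^B$ and $\tau^2(1+n/m)\le(\log n)^{-A}$.

For independent covariates with a bounded density, (C.1) holds for some $B$ with probability tending to one, by Bernstein's inequality and a union bound. Here the observations are independent, but the coordinates of an observation may be dependent. Uniform GROW and PRUNE proposals satisfy (C.2).

**Theorem 5.1 (Mixing time).** *Assume (C.1)–(C.3). There is a constant $C$ such that, for every $y$ with $|y|^2\le n^B$, the sampler has spectral gap at least $n^{-C}$. Started from the empty ensemble, it is within total variation distance $\delta\le1/2$ of $\Pi$ at time $n^C\log(1/\delta)$. The expected number of updates up to that time is polynomial in $n$ and $\log(1/\delta)$.*

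Under the customary scaling $\tau^2=1/m$, the second part of (C.3) holds once $m\ge2\sqrt n(\log n)^{A/2}$. Smaller leaves allow fewer trees.

### 5.2 Posterior concentration rate

Suppose that the $x_i$ are drawn independently from a law $P$ with bounded density, and that $y_i=f_0(x_i)+\xi_i$ with independent standard normal errors. Define
$$\kappa_n=n^{1/3}\ \text{ if } f_0\in\mathcal V,\qquad \kappa_n=n^{s/(2\alpha+s)}\ \text{ if } f_0\in\mathcal H^{\alpha,s}.$$
Let $\bar f$ denote $f$ truncated to $[-2^pV,2^pV]$.

**Theorem 5.2 (Posterior concentration rate).** *Let $m=\kappa_n(\log n)^A$ and $\tau^2=\kappa_n/(2n)$. These values satisfy (C.3). There is a constant $C$ such that, uniformly over the class,*
$$\Pi\Big\{\|f_{\mathbf e}-f_0\|_n^2+\|\bar f_{\mathbf e}-f_0\|_{L^2(P)}^2\le \frac{C\kappa_n(\log n)^{A+2}}{n},\ \ |\omega|\le Cm\log n\Big\}\to1$$
*in probability. Under (C.2), the same holds for the state of the sampler at a time polynomial in $n$.*

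### 5.3 Comparison with earlier work

Theorem 5.1 allows multivariate continuous covariates and imposes no model on the responses. This distinguishes it from the upper bounds of Kim and Ročková (2023), and from those of Yang et al. (2016) for variable selection. It does not conflict with the lower bounds in Section 1, which concern a fixed number of trees.

With infinitely many trees, the BART prior becomes a Gaussian process (see Petrillo, 2024), and the posterior mean becomes a linear smoother. Theorem 5.2 lies outside that regime. Already for $p=1$, linear estimators cannot improve on squared risk $n^{-1/2}$ over $\mathcal V$ (Donoho and Johnstone, 1998).

The ensemble size for $\mathcal V$ is also optimal up to logarithms. For $p=1$, a sum of $k$ trees has at most $kL$ constant pieces. Its squared $L^2[0,1]$ distance from $f_0(x)=Vx$ is therefore at least $V^2(kL)^{-2}/12$.

Priors with a random number of summands and birth–death samplers are standard (Geyer and Møller, 1994; Stephens, 2000; Wolpert et al., 2011). For tree ensembles, see Park et al. (2025) and SizeBART (2026). Our concentration proof uses the technique of Park et al. (2025) of decomposing a grid histogram into many small product trees with controlled heights.

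The mixing proof uses spectral independence (Anari et al., 2020) and localization by revealing points (Chen and Eldan, 2022). The spectral condition of Eldan et al. (2022) bounds the operator norm of the interaction matrix. Lemma A.1 below needs a bound only on its diagonal.

## 6 Conclusion

A local-move BART sampler can reach its posterior in polynomial time in a regime where that posterior is nearly minimax optimal. We have not optimized the exponents, and the bounds should not be read as practical running times.

Several questions remain. Our results assume a known noise variance, bounded depth and fixed $p$, and the hyperparameters in Theorem 5.2 depend on the function class. The proof also uses the Poisson prior. We do not prove the corresponding statement for a deterministic number of trees.

# Supplementary Material

## A Proof of Theorem 5.1

### A.1 Additional notation

Enlarge $B$ to a positive integer such that $|\mathcal T|\le n^B$ and $\lambda_T\ge n^{-B}$ for all $T$. A quantity is *negligible* if it is $O(n^{-k})$ for every fixed $k$, uniformly in the objects under consideration. We write $\omega\pm T$ for the addition or removal of one tree with structure $T$.

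Let $K_T=\tau^2Z_TZ_T^\top$, $K_\omega=\sum_T\omega_TK_T$ and $\bar K=\sum_T\lambda_TK_T$. For $\Sigma\succeq I$ and $a\in[1/4,1]$, define
$$\pi_{\Sigma,a}(\omega)\propto\varphi(y;\Sigma+K_\omega)\prod_T\frac{(a\lambda_T)^{\omega_T}}{\omega_T!}.$$
The posterior of the structures is $\pi=\pi_{I,1}$. Put
$$G_\omega=(\Sigma+K_\omega)^{-1},\qquad b_T(\omega)=\tau Z_T^\top G_\omega y,\qquad W_T(\omega)=I+\tau^2Z_T^\top G_\omega Z_T,$$
$$d_T=(\det W_T)^{-1/2},\qquad r_T=d_T\exp(\tfrac12b_T^\top W_T^{-1}b_T).$$
The Woodbury and determinant identities give
$$(\omega_T+1)\,\pi_{\Sigma,a}(\omega+T)=a\lambda_T\,r_T(\omega)\,\pi_{\Sigma,a}(\omega).\tag{A.1}$$
For bounded $h$, define
$$\mathcal D(h)=\mathbb E\sum_T\big(h(\omega+T)-h(\omega)\big)^2,$$
where the expectation is under the law $\pi_{\Sigma,a}$ being discussed.

A matrix $\Sigma\succeq I$ is a *cover* if
$$\tau^2\|Z_T^\top\Sigma^{-1}Z_T\|\le(\log n)^{-3}\quad\text{for all }T\in\mathcal T.$$
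We say that $\omega$ *covers* if $I+K_\omega$ is a cover.

We also need a bound on the number of trees. Consider a Poisson ensemble prior with total intensity at most $m$, any leaf law, and noise covariance $\Sigma\succeq I$. The likelihood $\exp(-\frac12|\Sigma^{-1/2}(y-f)|^2)$ is at most one. The empty ensemble contributes at least $e^{-m-|y|^2/2}$ to the normalizing constant. Since the prior mean of $e^{|\omega|}$ is at most $e^{2m}$, the posterior satisfies
$$\mathbb P(|\omega|\ge k)\le\exp(4n^B-k)\qquad\text{if }|y|^2\le n^B.\tag{A.2}$$
In particular, every fixed moment of $|\omega|$ is polynomial in $n$.

### A.2 Overall strategy

The proof has five steps.

**STEP 1.** We prove a Poincaré inequality when the noise covariance is a cover (Sections A.3 and A.4).

**STEP 2.** We show that the posterior ensemble covers, apart from an event that is both rare and easy to leave (Section A.5).

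**STEP 3.** We bound the covariance of the tree counts without assuming a cover (Section A.6).

**STEP 4.** We reveal half of the trees. STEP 3 controls the loss of variance, and STEPS 1 and 2 handle the remaining half (Section A.7).

**STEP 5.** We transfer the resulting Poincaré inequality to the sampler (Section A.8).

### A.3 Sums of small terms under a Gaussian likelihood

The next lemma uses a Fourier representation familiar from discrepancy theory (Hoberg and Rothvoss, 2019). Its comparison of shifted and unshifted integrals is in the spirit of Banaszczyk (1993).

**Lemma A.1.** *Let $M\ge2$, $k\le M$, and let $v_1,\dots,v_k\in\mathbb R^n$ satisfy $|v_t|^2\le1/(100\log M)$. Let $\varepsilon\in\{\pm1\}^k$ have law proportional to $\exp(-\frac12|\sum_t\varepsilon_tv_t|^2)$. Then $\mathbb E(\psi^\top\varepsilon)^2\le\frac32|\psi|^2$ for all $\psi\in\mathbb R^k$.*

*Proof.* Let $\zeta\sim N(0,I_n)$ and $X_t=v_t^\top\zeta$. Define
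$$E=\{\max_t|X_t|\le\pi/8\},\qquad I_0=\mathbb E\Big[\mathbb I_E\prod_t\cos X_t\Big],\qquad I^*=\sup_{u\in\mathbb R^k}\mathbb E\prod_t|\cos(X_t+u_t)|.$$

We first show that $\mathbb E[\mathbb I_E\prod_t|\cos(X_t+u_t)|]\le I_0$ for every $u$. By periodicity, assume $|u_t|\le\pi/2$. If $|u_t|>3\pi/8$, then $|\cos(X_t+u_t)|\le\cos(\pi/4)\le\cos X_t$ on $E$, so we may replace $u_t$ by zero. For $u\in[-3\pi/8,3\pi/8]^k$, the integrand times the Gaussian density is jointly log-concave and even in $(\zeta,u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). The integral is thus even and log-concave in $u$, and is largest at $u=0$.

Next, for $v_t\ne0$, put $\theta=\pi/(8|v_t|^2)$ and bound $\mathbb I(\pm X_t>\pi/8)$ by $e^{\pm\theta X_t-\theta\pi/8}$. The exponential tilt translates $\zeta$, which only changes $u$. Summing over $t$ and the two signs gives
$$\mathbb E\Big[\mathbb I_{E^c}\prod_t|\cos(X_t+u_t)|\Big]\le2Me^{-50(\pi/8)^2\log M}I^*\le\delta I^*,\qquad\delta=2M^{-6}.$$
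Hence $I^*\le I_0+\delta I^*$, so $I^*\le2I_0$. Every such integral over $E^c$ is therefore at most $2\delta I_0$. This includes products in which some cosines are replaced by sines.

The average of the weight over uniform signs is $\mathcal Z=\mathbb E\prod_t\cos X_t\ge(1-2\delta)I_0$. For $s\ne t$,
$$\mathcal Z\,\mathbb E[\varepsilon_s\varepsilon_t]=-\mathbb E\Big[\sin X_s\sin X_t\prod_{j\ne s,t}\cos X_j\Big].$$
On $E$ we have
$$-\sum_{s\ne t}\psi_s\psi_t\tan X_s\tan X_t\le\sum_t\psi_t^2\tan^2X_t\le\tan^2(\pi/8)|\psi|^2.$$
Since $\sum_{s\ne t}|\psi_s\psi_t|\le M|\psi|^2$ and $\delta M\le1/16$, we conclude that
$$\mathbb E(\psi^\top\varepsilon)^2\le\Big(1+\frac{\tan^2(\pi/8)+2\delta M}{1-2\delta}\Big)|\psi|^2\le\tfrac32|\psi|^2.\qquad\square$$

We now remove the symmetry by taking two independent copies, as in the duplicate-variable method of Lebowitz (1974).

**Lemma A.2.** *Let $M\ge2$, and let $(\theta_1,\dots,\theta_M)$ have law proportional to*
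$$\exp\Big(-\tfrac12\Big|z-\sum_tg(\theta_t)\Big|^2\Big)\prod_t\nu_t(d\theta_t),$$
*where the $\nu_t$ are finite measures and $|g|^2\le1/(200\log M)$. Then every bounded $F$ satisfies*
$$\operatorname{Var}F\le M\sum_t\mathbb E\operatorname{Var}(F\mid\theta_{-t}).$$

*Proof.* Take independent copies $\theta,\theta'$, with sums $S=\sum_tg(\theta_t)$ and $S'=\sum_tg(\theta_t')$. Their joint weight is
$$\exp\big(-|z-(S+S')/2|^2-\tfrac14|S-S'|^2\big).$$
Condition on the unordered pairs $\{\theta_t,\theta_t'\}$. Their orientations have the law in Lemma A.1, with $v_t=(g(\theta_t)-g(\theta_t'))/\sqrt2$. Applying that lemma to the differences $\psi_t(\theta_t)-\psi_t(\theta'_t)$ gives
$$\operatorname{Var}\sum_t\psi_t(\theta_t)\le\tfrac32\sum_t\operatorname{Var}\psi_t(\theta_t).$$
Take $\psi_t=\mathbb E[F\mid\theta_t]$. Then $\sum_t\operatorname{Var}\psi_t=\operatorname{Cov}(F,\sum_t\psi_t)$, so Cauchy–Schwarz gives $\sum_t\operatorname{Var}\psi_t\le\frac32\operatorname{Var}F$. The same holds after conditioning on any coordinates, since this only shifts $z$.

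Let $V_k$ be the expected conditional variance of $F$ when a uniformly chosen set of $k$ coordinates is left free. For $k\ge2$, the last bound implies
$$V_{k-1}\ge\Big(1-\frac3{2k}\Big)V_k\ge\Big(1-\frac1k\Big)^2V_k.$$
Thus $V_1\ge V_M/M^2$, which is the claim. $\square$

### A.4 A Poincaré inequality under a cover

**Lemma A.3.** *If $\Sigma$ is a cover and $|y|^2\le n^B$, then $\operatorname{Var}h\le n^C\mathcal D(h)$ under $\pi_{\Sigma,a}$.*

*Proof.* In this proof we write $\pi$ for $\pi_{\Sigma,a}$. Let $b_*(\omega)=\max_T|b_T(\omega)|$. Since $I\preceq W_T\preceq2I$ and $G_\omega K_\omega G_\omega\preceq I$,
$$2^{-L/2}e^{|b_T|^2/4}\le r_T\le e^{|b_T|^2/2},\qquad\sum_T\omega_T|b_T(\omega)|^2\le n^B.\tag{A.3}$$
The resolvent identity gives
$$b_{T'}(\omega+T)=b_{T'}(\omega)-\tau^2Z_{T'}^\top G_{\omega+T}Z_T\,b_T(\omega).$$
The matrix in the last term has norm at most $(\log n)^{-3}$. Therefore
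$$b_*(\omega+T)\ge b_*(\omega)/2,\qquad|b_T(\omega+T)|\ge|b_T(\omega)|/2.\tag{A.4}$$

*Large scores.* Let $\mathcal B=\{b_*^2>100B\log n\}$. For $\omega\in\mathcal B$, choose $T$ attaining $b_*(\omega)$. By (A.3), $\omega_T\le n^B$ and $r_T\ge cn^{25B}$. Hence (A.1) gives $\pi(\omega+T)\ge n^{22B}\pi(\omega)$. Now use
$$h(\omega)^2\le2\big(h(\omega+T)-h(\omega)\big)^2+2h(\omega+T)^2.$$
Each state arises as $\omega+T$ in at most $n^B$ ways, so
$$\mathbb E[\mathbb I_{\mathcal B}h^2]\le2\mathcal D(h)+2n^{-21B}\mathbb Eh^2.\tag{A.5}$$

*Large ensembles.* If $|\omega|>n^{4B}$, some $T$ has $\omega_T\ge n^{3B}$. By (A.3) and (A.4), $r_T(\omega-T)\le e^2$. Thus $\pi(\omega)\le e^2n^{-2B}\pi(\omega-T)$, and the same argument gives
$$\mathbb E[\mathbb I(|\omega|>n^{4B})h^2]\le2\mathcal D(h)+2e^2n^{-B}\mathbb Eh^2.\tag{A.6}$$

*Remaining states.* Let $\Omega$ be the event that every leaf vector satisfies $|\mu|^2\le(\log n)^{3/2}$. Introduce $M=n^{8B}$ slots. A slot is empty with reference weight one. It holds $(T,\mu)$ with reference measure $(a\lambda_T/M)\mathcal N(d\mu)$, restricted to $|\mu|^2\le(\log n)^{3/2}$. Set $z=\Sigma^{-1/2}y$ and $g(T,\mu)=\tau\Sigma^{-1/2}Z_T\mu$, with $g=0$ for an empty slot. Since $|g|^2\le(\log n)^{-3/2}$, Lemma A.2 applies.

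In this slot model, the law of $\omega$ is proportional to
$$\rho(\omega)=\pi(\omega)\,\mathbb P(\Omega\mid\omega)\prod_{i=0}^{|\omega|-1}(1-i/M)_+\le\pi(\omega).$$
Here $\mathbb P(\cdot\mid\omega)$ is the untruncated posterior of the leaves. Under it, the leaf vector of a tree $T$ is Gaussian with mean $b_T(\omega)$ and covariance at most $I$. A union bound shows that $\rho(\omega)\ge\pi(\omega)/4$ whenever $\omega\notin\mathcal B$ and $|\omega|\le n^{4B}$.

Subtract a constant from $h$ so that $\sum\rho h=0$. Consider the conditional variance at one slot, when the other slots have counts $\omega$. If $b_*(\omega)^2\le400B\log n$, bound it by the second moment about $h(\omega)$. By (A.1) and (A.3), these terms have total $\rho$-weighted contribution at most
$$\sum_{\omega:\,b_*^2\le400B\log n}\ \sum_T(\omega_T+1)\pi(\omega+T)\big(h(\omega+T)-h(\omega)\big)^2\le n^{201B}\mathcal D(h).$$
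Otherwise, bound it by the second moment about zero. In that case $\omega$ and all $\omega+T$ lie in $\mathcal B$ by (A.4), so these terms contribute at most $M\mathbb E[\mathbb I_{\mathcal B}h^2]$. Lemma A.2 yields
$$\sum\rho h^2\le Mn^{201B}\mathcal D(h)+M^2\mathbb E[\mathbb I_{\mathcal B}h^2].$$
Finally,
$$\mathbb Eh^2\le4\sum\rho h^2+\mathbb E[\mathbb I_{\mathcal B}h^2]+\mathbb E[\mathbb I(|\omega|>n^{4B})h^2].$$
Since $M^2=n^{16B}$, (A.5) and (A.6) give $\mathbb Eh^2\le n^C\mathcal D(h)+\frac12\mathbb Eh^2$. $\square$

### A.5 The ensemble supplies a cover

For $|S|\le D$ and $u\in\mathcal G^S$, define the orthant indicator $o_{S,u}(x)=\prod_{j\in S}\mathbb I(x_j>u_j)$. It is a leaf of the *path tree* that splits on the variables of $S$ in increasing order, always continuing in the upper child. This tree has prior mass at least $cN^{-|S|}$. Conversely, every leaf indicator of a tree in $\mathcal T$ is a signed sum of at most $L$ such orthants. Put
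$$\bar K_j=m\tau^2\sum_{|S|\le j}N^{-|S|}\sum_{u\in\mathcal G^S}o_{S,u}o_{S,u}^\top,\qquad\eta=(\log n)^{-2L-8}.$$
Note that $\bar K\succeq c\bar K_D$.

**Lemma A.4.** *For $|S|\le j\le D$, $u\in\mathcal G^S$ and $\theta\in(0,1]$,*
$$\tau^2o_{S,u}^\top(\theta^{-1}I+\theta\bar K_j)^{-1}o_{S,u}\le\eta.$$

*Proof.* Consider one coordinate with cut $u$. For $0\le l\le\log_2N$, average $\mathbb I(x>u')$ over the dyadic block of $N2^{-l}$ grid points $u'$ containing $u$. Call the result $g_l$, and put $g_{-1}=0$. The differences $g_l-g_{l-1}$ sum to $\mathbb I(x>u)$.

Each difference is bounded by one and is supported on a dyadic interval of length at most $2^{1-l}$. It also has the form $N^{-1}\sum_{u'}w(u')\mathbb I(x>u')$ with $N^{-1}\sum_{u'}w(u')^2\le2^l$.

Taking products writes $o_{S,u}$ as a sum of at most $C(\log n)^D$ vectors. Let $v$ be one of them, with levels summing to $l$. By (C.1), $|v|^2\le C(n2^{-l}+\log n)$. By Cauchy–Schwarz, $vv^\top\preceq2^l\bar K_j/(m\tau^2)$. Hence
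$$\tau^2v^\top(\theta^{-1}I+\theta\bar K_j)^{-1}v\le\tau^2\min\Big\{C\theta(n2^{-l}+\log n),\frac{2^l}{\theta m\tau^2}\Big\}\le C\tau^2\log n+C\sqrt{n\tau^2/m}.$$
By the triangle inequality and (C.3), the quantity in the lemma is at most $C(\log n)^{2D-A/2}\le\eta$. $\square$

A *random half* of $\omega$ keeps each tree independently with probability $1/2$.

**Lemma A.5.** *There is a negligible $\delta_n$ with the following property. For every $y\in\mathbb R^n$, $\Sigma\succeq I$, $a\in[1/4,1]$ and bounded $h$, under $\pi_{\Sigma,a}$,*
$$\mathbb E\big[\mathbb I(\text{a random half of }\omega\text{ does not cover})\,h(\omega)^2\big]\le2\delta_n\mathbb Eh^2+4m\mathcal D(h).$$
*In particular, $\omega$ covers except with negligible probability.*

*Proof.* Consider an auxiliary chain $(X_t)$ on counts. In state $\omega$, a tree $T$ is added at rate $a\lambda_Td_T(\omega)$. In state $\omega+T$, each copy of $T$ is removed at rate $d_T(\omega)/r_T(\omega)\le1$. By (A.1), this chain is reversible for $\pi_{\Sigma,a}$. Its Dirichlet form is at most $m\mathcal D$.

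We claim that, from every initial state, a random half of $X_1$ covers except with a negligible probability $\delta_n$. Given the claim, start the chain in stationarity. The lemma follows from
$$h(X_1)^2\le2h(X_0)^2+2\big(h(X_1)-h(X_0)\big)^2,\qquad\mathbb E\big(h(X_1)-h(X_0)\big)^2\le2m\mathcal D(h).$$

To prove the claim, let trees $T$ arrive at rate $a\lambda_T$. Give each arrival three independent marks: a uniform variable $U$, a rate-one clock for removal attempts, and a fair coin for the random half. An arrival is accepted if $U\le d_T$. Call it *durable* if its coin says keep and its clock is silent for one unit of time. This has probability $1/(2e)$.

Let $K$ be the sum of $K_T$ over the durable arrivals accepted so far, and put
$$\ell_j=\max_{|S|\le j,\,u}\tau^2o_{S,u}^\top(I+K)^{-1}o_{S,u}.$$
These quantities start at most $n$ and never increase. Also, $\Sigma+K_{X_t}\succeq I+K$ for $t\le1$.

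Divide $[0,1]$ into $(D+1)\lceil\log n\rceil$ equal windows. Suppose that at the start of a window $\ell_j\le x$ and, if $j\ge1$, $\ell_{j-1}\le1$. Consider a path tree with at most $j$ splits, whose successive orthants are $o_0,o_1,\dots$. Its leaves are the differences of consecutive orthants and the last orthant, so $K_T\preceq4\tau^2\sum_io_io_i^\top$. Hadamard's inequality then gives
$$d_T\ge\big(5^D(1+4x)\big)^{-1/2}$$
throughout the window.

All durable arrivals with $U$ below this threshold are accepted. After thinning, they include independent Poisson numbers of the path trees $(S,u)$, $|S|\le j$, with means $\theta mN^{-|S|}$, where
$$\theta=c(1+x)^{-1/2}/\log n.$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norms at most $\eta$ and expectations summing to $I$, their sum dominates $I/2$ except with probability $ne^{-1/(8\eta)}$. This extends to Poisson sums by binomial approximation. A deterministic summand can be included by splitting it into small pieces.

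Normalize by $H=\theta^{-1}I+\theta\bar K_j$. Lemma A.4 gives the required norm bound. Thus, except with negligible probability, $\theta^{-1}I+K\succeq H/2$ at the end of the window. It follows that $I+K\succeq\theta H/2$, and
$$\ell_j\le2\eta/\theta\le(\log n)^{-4}\sqrt{1+x}.$$
Starting from $x=n$, after $\lceil\log n\rceil$ windows we have $\ell_j\le2(\log n)^{-4}$. Apply this successively for $j=0,\dots,D$. Since every leaf is a signed sum of at most $L$ orthants, $I+K$ is a cover at time one. All trees contributing to $K$ belong to the random half of $X_1$, which proves the claim. $\square$

### A.6 A covariance bound without a cover

Replacing small jumps by a Gaussian term is a familiar approximation for Lévy processes (Asmussen and Rosiński, 2001). We need a version with multiplicative accuracy at the observed $y$, and we obtain it by matching moments.

**Lemma A.6.** *There is an absolute constant $C_0$ such that, for $\Sigma\succeq I$, $a\in[1/2,1]$, $|y|^2\le n^B$ and $\psi\in\mathbb R^{\mathcal T}$, under $\pi_{\Sigma,a}$,*
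$$\operatorname{Var}\sum_T\psi_T\omega_T\le C_0\sum_T\psi_T^2\,\mathbb E\omega_T.$$

*Proof.* **(a) A growth bound.** Consider any Poisson ensemble model with intensities in $[\lambda_T/4,\lambda_T]$, a leaf law between $\frac12\mathcal N$ and $2\mathcal N$, and a noise covariance $\Sigma'$ that is a cover. Let $\mathsf p$ be its prior predictive density. Define
$$F_T(\mu)=\frac{\mathsf p(y-\tau Z_T\mu)}{\mathsf p(y)}=\mathbb E\exp\big(b^\top\mu-\tfrac12\mu^\top Q\mu\big).$$
Here the expectation is under the posterior, $b=\tau Z_T^\top\Sigma'^{-1}(y-f_{\mathbf e})$, and $Q=\tau^2Z_T^\top\Sigma'^{-1}Z_T\preceq I/8$.

By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the eighth posterior factorial moment of $\omega_T$ is the integral of $F_T(\mu_1+\dots+\mu_8)$ against eight copies of the prior intensity of type $T$. Together with (A.2), this gives
$$n^C\ge(\lambda_T/8)^8\int F_T(\sqrt8\,\mu)\,\mathcal N(d\mu)\ge(\lambda_T/8)^8\,2^{-L/2}\,\mathbb Ee^{2|b|^2}.$$
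Since $|b||\mu|\le2|b|^2+|\mu|^2/8$, the function $F_T$ is entire and
$$|F_T(\mu)|\le n^{C_1}e^{|\mu|^2/4},\qquad\mu\in\mathbb C^L.\tag{A.7}$$
The constant $C_1$ is the same for all these models. By the Mecke formula and (A.7), the posterior expected number of trees with $|\mu|^2>(\log n)^{3/2}$ is negligible.

**(b) An interpolating family.** Let $k=\lceil C_2\log n\rceil$, with $C_2$ to be chosen. A univariate polynomial $R$ of degree at most $k$ satisfies, on $[-1,1]$, the Markov and Nikolskii inequalities
$$\|R'\|_\infty\le k^2\|R\|_\infty,\qquad\|R\|_\infty\le(k+1)^2\|R\|_1.$$
Applying them in each coordinate shows that, for polynomials on $\mathbb R^L$ of degree at most $k$,
$$|\Delta R(0)|\le Ck^{2L+4}\int_{[-1,1]^L}|R|\,d\mathcal N,$$
where $\Delta$ is the Laplacian. By the Hahn–Banach theorem, there is a function $J$ supported on $[-1,1]^L$ such that
$$|J|\le Ck^{2L+4},\qquad\int RJ\,d\mathcal N=\Delta R(0)\quad\text{whenever }\deg R\le k.\tag{A.8}$$
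In particular, $\int J\,d\mathcal N=0$. Choose $\gamma=ck^{-2L-4}$ so that $\gamma|J|\le1/2$.

Colour the trees red or blue by fair coins. A priori, the two colours are independent Poisson processes with intensities $a\lambda_T/2$. For $t\in[0,1]$, define the model $\mathcal M_t$ as follows. Red leaves have law $\mathcal N$, blue leaves have law $(1-t\gamma J)\mathcal N$, and the noise covariance is $\Sigma+t\gamma a\bar K$. Thus $\mathcal M_0$ is the original model.

**(c) Comparison of $\mathcal M_0$ and $\mathcal M_1$.** Fix red counts $\omega^{\rm r}$ that cover, and integrate out the red leaves. What remains is a model for the blue trees, with noise covariance $\Sigma+K_{\omega^{\rm r}}+t\gamma a\bar K$. Part (a) applies to it. Its predictive density $\mathsf p_t$ has characteristic function
$$\exp\Big(-\tfrac12\zeta^\top(\Sigma+K_{\omega^{\rm r}}+t\gamma a\bar K)\zeta+\sum_T\frac{a\lambda_T}2\int(e^{i\tau\zeta^\top Z_T\mu}-1)(1-t\gamma J)\,d\mathcal N\Big).$$
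Differentiating under the Fourier integral gives
$$\partial_t\log\mathsf p_t(y)=\gamma\sum_T\frac{a\lambda_T}2\Big(\Delta F_T(0)-\int F_TJ\,d\mathcal N\Big).$$
By (A.8), the degree-$k$ Taylor polynomial of $F_T$ contributes zero. For $\mu\in[-1,1]^L$, apply Cauchy's estimate to $w\mapsto F_T(w\mu)$ on $|w|\le2$. By (A.7), the Taylor remainder is at most $n^{C_1}e^L2^{-k}$. For large enough $C_2$, we obtain
$$1/2\le\mathsf p_1(y)/\mathsf p_0(y)\le2.$$

In either model, given the blue trees and their leaves, the red counts have a law of the form $\pi_{\Sigma',a/2}$ with a shifted response. By Lemma A.5, they cover except with negligible probability. The two normalizing constants therefore differ by a factor of at most four. Consequently, on the event that $\omega^{\rm r}$ covers, its posterior probabilities under $\mathcal M_0$ and $\mathcal M_1$ differ by a factor of at most eight.

**(d) The bound in $\mathcal M_1$.** The noise covariance $\Sigma_1$ of $\mathcal M_1$ dominates $c\gamma(I+\bar K_D)$. Since $\eta/\gamma\le C(\log n)^{-4}$, Lemma A.4 shows that $\Sigma_1$ is a cover.

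Let $\Phi=\sum_T\psi_T\omega_T^{\rm r}$. Take two independent posterior ensembles, and condition on their union, including leaves and colours. Under the prior, the trees in the union are assigned to the two copies by independent fair signs. Under the posterior, the identity used in Lemma A.2 shows that these signs have the law in Lemma A.1, with vectors $\tau\Sigma_1^{-1/2}Z_T\mu/\sqrt2$.

By (A.2) and part (a), except with negligible probability the union has at most $n^{2B}$ trees and all these vectors have squared norm at most $(\log n)^{-3/2}$. We apply Lemma A.1 on this event. On its complement, we use Cauchy–Schwarz and (A.2). This gives
$$\mathbb E_1(\Phi-\Phi')^2\le3\sum_T\psi_T^2\,\mathbb E_1\omega^{\rm r}_T+\delta_n'\|\psi\|_\infty^2,$$
where $\delta'_n$ is negligible.

Part (c) transfers both sides to $\mathcal M_0$, at the cost of absolute constants and another negligible multiple of $\|\psi\|_\infty^2$. By (A.1),
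$$\mathbb E_0\omega_T=a\lambda_T\mathbb E_0r_T\ge\tfrac12n^{-B}(1+n)^{-L/2},$$
so the negligible terms can be absorbed. Finally, the symmetry of the colours in $\mathcal M_0$ gives $\operatorname{Var}\sum_T\psi_T\omega_T\le4\operatorname{Var}\Phi$. $\square$

### A.7 A Poincaré inequality for the posterior of the structures

**Lemma A.7.** *If $|y|^2\le n^B$, then $\operatorname{Var}h\le n^C\mathcal D(h)$ under $\pi=\pi_{I,1}$.*

*Proof.* Assume $\mathbb Eh=0$. Give each tree of $\omega$ an independent uniform label in $[0,1]$, and reveal it at the time given by its label. Let $\omega^t$ denote the revealed counts. Let $\mathbb E_t$ denote conditional expectation given the history up to time $t$. By Poisson splitting, the conditional law of $\omega-\omega^t$ is $\pi_{I+K_{\omega^t},1-t}$.

Put $\rho_T=\mathbb E_t(\omega_T-\omega^t_T)$. A tree $T$ is revealed at rate $\rho_T/(1-t)$. When this happens, the conditional law is size-biased by $\omega_T-\omega_T^t$, so the martingale $\mathbb E_th$ jumps by $\operatorname{Cov}_t(h,\omega_T)/\rho_T$. This bounded martingale is smooth between jumps, so its variance is the expected sum of its squared jumps. Hence $v(t)=\mathbb E\operatorname{Var}_th$ satisfies
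$$-v'(t)=\frac1{1-t}\,\mathbb E\sum_T\frac{\operatorname{Cov}_t(h,\omega_T)^2}{\rho_T}.$$
For $t\le1/2$, apply Lemma A.6 with $\psi_T=\operatorname{Cov}_t(h,\omega_T)/\rho_T$. By Cauchy–Schwarz, the sum is at most $C_0\operatorname{Var}_th$. Therefore $\mathbb Eh^2\le e^{C_0}v(1/2)$.

When $\omega^{1/2}$ covers, apply Lemma A.3 to the conditional law. Otherwise, bound the conditional variance by the conditional second moment. Since $\omega^{1/2}$ is a random half of $\omega$, Lemma A.5 gives
$$v(1/2)\le n^C\mathcal D(h)+2\delta_n\mathbb Eh^2+4m\mathcal D(h).$$
As $\delta_n\to0$, the result follows. $\square$

### A.8 Comparison with the sampler

Let $\mathcal E$ be the Dirichlet form of the sampler. Let $F$ be a bounded function of the ensemble, and put $h=\mathbb E[F\mid\omega]$.

**Leaves.** Given $\omega$, the leaves are jointly Gaussian. Their precision matrix $Q$ satisfies $Q\succeq I$, and its diagonal blocks satisfy $Q_{tt}\preceq(1+n)I$. We recall the Gaussian Gibbs bound (cf. Amit, 1996).

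In whitened coordinates, conditioning on all leaf vectors except the $t$th corresponds to an orthogonal projection $P_t$. If $e_t$ is the inclusion of the $t$th block, then
$$I-P_t=Q^{1/2}e_tQ_{tt}^{-1}e_t^\top Q^{1/2},\qquad\sum_t(I-P_t)\succeq I/(1+n).$$
On Hermite polynomials of degree $j\ge1$, this conditional expectation acts as $P_t^{\otimes j}\preceq P_t\otimes I$. It follows that
$$\operatorname{Var}(F\mid\omega)\le(1+n)\sum_t\mathbb E[\operatorname{Var}(F\mid\omega,\mu_{-t})\mid\omega].$$
The Dirichlet form of a backfitting update is that of redrawing the leaves, plus a nonnegative term from the structure move. Hence
$$\mathbb E\big[(m+|\omega|)(F-h)^2\big]\le(1+n)\mathcal E(F).\tag{A.9}$$

Let $\mathcal E'\le\mathcal E$ be the form obtained by lowering the backfitting rate to one per tree. Its total jump rate is at most $m+2|\omega|$. By (A.9),
$$\mathcal E'(h)\le2\mathcal E'(F)+2\mathcal E'(F-h)\le(10+8n)\mathcal E(F).\tag{A.10}$$

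**Structures.** For an ensemble with residual $e=y-f_{\mathbf e}$, adding $(T,\mu)$ multiplies the likelihood by
$$R_T(\mu)=\exp\big(\tau e^\top Z_T\mu-\tfrac12\tau^2|Z_T\mu|^2\big).$$
The linear term is nonnegative for at least one of $\pm\mu$. Thus, for every residual,
$$\int\min(1,R_T)\,d\mathcal N\ge\tfrac12(1+n)^{-L/2}.$$
The stationary flow from $\omega$ to $\omega+\circ$ is therefore at least $n^{-C}\pi(\omega)$.

Suppose $T'$ is obtained from $T$ by a GROW move. Under the rates of $\mathcal E'$, the flow from $\omega+T$ to $\omega+T'$ is
$$\pi(\omega)\,\mathbb E\Big[\min\Big\{\lambda_Tq(T,T')\!\int\! R_T\,d\mathcal N,\ \lambda_{T'}q(T',T)\!\int\! R_{T'}\,d\mathcal N\Big\}\,\Big|\,\omega\Big]\ge n^{-C}\pi(\omega).$$
Every tree is built by one birth and fewer than $L$ GROW moves. Applying Cauchy–Schwarz along these paths and summing over $T$ gives $\mathcal D(h)\le n^C\mathcal E'(h)$.

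**Conclusion.** Lemma A.7, (A.9) and (A.10) now give
$$\operatorname{Var}_\Pi F=\mathbb E(F-h)^2+\operatorname{Var}_\pi h\le n^C\mathcal E(F).$$
The empty ensemble has posterior mass at least $e^{-2n^B}$. The total variation distance at time $t$ is therefore at most $\exp(n^B-tn^{-C})$.

Up to time $t\ge1$, the number of trees is at most the number of birth proposals, which is Poisson with mean at most $mt$. The expected number of updates is thus $O(m^2t^3)$. This proves Theorem 5.1. $\square$

## B Proof of Theorem 5.2

Condition (C.3) holds because $\tau^2(1+n/m)=\kappa_n/(2n)+(\log n)^{-A}/2$. With probability tending to one, (C.1) holds and $|y|^2\le n^2$. The assertion about the sampler therefore follows from the assertion about $\Pi$ and Theorem 5.1.

### B.1 Approximation by many small trees

**Lemma B.1.** *Under (C.1), there are $k_0\le C\kappa_n$ orthants $o_1,\dots,o_{k_0}$ of order at most $D$, with cuts in $\mathcal G$, and heights $|\beta_i|\le\tau$, such that*
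$$\Big|f_0-\sum_i\beta_io_i\Big|^2\le C\kappa_n(\log n)^{3D+1}.$$

*Proof.* In both cases, $1/\tau\le C\kappa_n$ and $n\tau^2=\kappa_n/2$. A bounded constant is thus a sum of at most $C\kappa_n$ constants of size at most $\tau$.

Suppose $f_0\in\mathcal H^{\alpha,s}$. As in Park et al. (2025), we approximate each component by a histogram and decompose the histogram into product trees. Let $r$ be the power of two in $[\kappa_n^{1/s},2\kappa_n^{1/s})$. On each grid cell of side $1/r$, replace $f_S$ by its value at the upper corner. The uniform error is at most $Cr^{-\alpha}\le C\tau$.

Telescoping in each coordinate writes this histogram as a bounded constant plus at most $r^{|S|}\le C\kappa_n$ orthants. Their coefficients are mixed finite differences of order at least one, so they are bounded by $2^{|S|}Vr^{-\alpha}\le C\tau$. Splitting each into a bounded number of equal terms proves the claim.

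Suppose $f_0\in\mathcal V$. We use Theorem 1 of Aistleitner and Dick (2014). For any Borel probability measure on $[0,1]^j$ and any $k\ge1$, there are $k$ points whose empirical distribution function differs uniformly from that of the measure by at most
$$63\sqrt j\,(2+\log_2k)^{(3j+1)/2}/k.$$
Apply this to the normalized positive and negative parts of each $\nu_S$, with $k=\lceil V/\tau\rceil$. We obtain at most $C\kappa_n$ orthants with heights at most $\tau$ and total absolute height at most $V$. The uniform error is at most $C\tau(\log n)^{(3D+1)/2}$.

By (C.1), moving a cut down to the neighbouring point of $\mathcal G$ changes an orthant at no more than $C\log n$ design points. This adds at most $CV\sqrt{\log n}$ to the Euclidean error. $\square$

### B.2 Posterior concentration

We use the prior-mass method (Ghosal and van der Vaart, 2007). Put $\Gamma=m\log n$, and condition on a design satisfying (C.1).

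For a given multiset of $k$ structures, $f_{\mathbf e}-f_0$ lies in a subspace of dimension at most $Lk+1$. There are at most $n^{Bk}$ such multisets. A chi-square tail bound and a union bound show that, with probability tending to one, every ensemble satisfies
$$|\xi^\top(f_{\mathbf e}-f_0)|\le\tfrac14|f_{\mathbf e}-f_0|^2+C(|\omega|+1)\log n.\tag{B.1}$$
The likelihood ratio is
$$\mathcal L(f_{\mathbf e})/\mathcal L(f_0)=\exp\big(\xi^\top(f_{\mathbf e}-f_0)-\tfrac12|f_{\mathbf e}-f_0|^2\big).$$

**Denominator.** Consider ensembles consisting of the $k_0$ path trees from Lemma B.1. Require each leaf vector to lie within $n^{-2}$ of the vector that equals $\beta_i/\tau$ at the orthant leaf and zero elsewhere. These target vectors have norm at most one. The event thus has prior probability at least $e^{-m}n^{-Ck_0}/k_0!\ge e^{-C\Gamma}$. On it, $|f_{\mathbf e}-f_0|^2\le C\Gamma$. By (B.1), the prior integral of the likelihood ratio is at least $e^{-C_3\Gamma}$ for some constant $C_3$.

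**Large ensembles.** Let $k=(C_3+4)\Gamma$. The integral of the likelihood ratio over $\{|\omega|>k\}$ has expectation equal to the prior mass of that event, which is at most $e^{2m-k}$. By Markov's inequality, the integral is at most $e^{-(C_3+1)\Gamma}$ with probability tending to one. Hence $\Pi(|\omega|>k)\to0$ in probability.

**Empirical error.** Suppose $|\omega|\le k$ and $|f_{\mathbf e}-f_0|^2>C_4\Gamma\log n$. For large enough $C_4$, (B.1) bounds the likelihood ratio by $e^{-(C_3+1)\Gamma}$. These ensembles therefore have vanishing posterior mass. Since $\Gamma\log n=\kappa_n(\log n)^{A+2}$, the empirical bound follows.

**Population error.** Sums of at most $k$ trees form a union of at most $e^{Ck\log n}$ linear spaces of dimension at most $Lk$. After truncation, their empirical $L^2$ covering numbers at radii at least $1/n$ are at most $e^{Ck\log n}$ (Györfi et al., 2002, Theorems 9.4 and 9.5). For a uniformly bounded class with these covering numbers, Theorem 11.2 of the same book gives
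$$\|g\|_{L^2(P)}\le2\|g\|_n+C\sqrt{k\log n/n}$$
simultaneously for all members $g$, with probability tending to one. Apply this to $g=\bar f_{\mathbf e}-f_0$. Truncation does not increase the empirical error, so the proof is complete. $\square$
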